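\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\prd}{\mathscr{P}_2(\rd)}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\LB}{\operatorname{LB}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}

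\title{Determining classes of measures for the Bellman equation in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controlled nonlocal continuity equation preserves absolute continuity. We ask whether it is therefore enough to check its Bellman equation at absolutely continuous measures. With proximal $\varepsilon$-subgradients the answer is positive for Lipschitz functions, and any dense class of measures invariant under diffeomorphisms will do. With exact (Fr\'echet) subgradients it is negative: we construct a Lipschitz function on the Wasserstein space that has no subgradient and no supergradient at any measure with an absolutely continuous part or an atom. We also find the threshold. For each $\alpha\in[0,d]$, every Lipschitz function is Fr\'echet differentiable at a dense set of measures whose $\alpha$-dimensional density ratios degenerate as slowly as we please, and these measures suffice to check the Bellman equation. Both assertions fail for ratios bounded away from zero and infinity.

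\medskip
\noindent\textbf{MSC:} 49J52, 49L25, 46G05, 49Q22, 28A78.
\end{abstract}

\section{Introduction}

\paragraph{Overview of the main results.} This paper is concerned with nonsmooth analysis on the Wasserstein space and its application to the problem
\begin{equation}\label{eq:payoff}
\text{minimize }\int_s^T L(t,m_t,u(t))\,dt+G(m_T)
\end{equation}
subject to
\begin{equation}\label{eq:dynamics}
\partial_t m_t+\operatorname{div}(f(t,x,m_t,u(t))m_t)=0,\quad u(t)\in U,\quad m_s=\mu.
\end{equation}
Averboukh and Volkov~\cite{AV} proved that a function bounds the value of this problem from above if it dominates $G$ at the final time and its proximal $\varepsilon$-subgradients satisfy the Bellman inequality up to $C\varepsilon$. Supergradients give a lower bound. The inequalities must be checked at all measures in a large ball, since the proof applies them at a point supplied by the Ekeland principle, and nothing is known about the structure of that point. Yet the dynamics moves measures by bi-Lipschitz homeomorphisms, so a density always remains a density. This suggests a question.
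\begin{quote}
Is it enough to check the Bellman inequalities at absolutely continuous measures? More generally, which classes of measures are enough?
\end{quote}
We call such classes determining. In~\cite{AV} the parameter $\varepsilon$ is a convenient remedy for the lack of compactness. It turns out to decide the answer.

First, with $\varepsilon$-subgradients and Lipschitz functions, a class invariant under diffeomorphisms is determining if and only if it is dense (Theorem~\ref{th:determining}). Thus one may check only smooth densities, or only finitely supported measures. Lipschitz continuity cannot be replaced here by H\"older continuity (Proposition~\ref{prop:holder}).

Second, with exact (Fr\'echet) subgradients the absolutely continuous measures are not determining. We construct a Lipschitz function on $\prd$ that can have a subgradient or a supergradient at $\mu$ only if
\[
\limsup_{r\downarrow0}\frac{\mu(\B_{2r}(x))}{\mu(\B_r(x))}=\infty\quad\text{for $\mu$-a.e. }x
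\]
(Theorem~\ref{th:bad}). In particular, it is not differentiable in the sense of Lions at any measure that has an absolutely continuous part or an atom. It follows that every Lipschitz function is a limit of Lipschitz functions that solve the Bellman equation at all such measures and have the same terminal value (Theorem~\ref{th:nonunique}).

Third, this failure is borderline. Fix $\alpha\in[0,d]$ and a nondecreasing sequence $\Lambda_k\geq1$, and consider the measures such that
\begin{equation}\label{eq:R}
\sup_{k\geq0}\frac{|\ln\mu(\B_{e^{-k}}(x))+\alpha k|}{\Lambda_k}<\infty\quad\text{for $\mu$-a.e. }x.
\end{equation}
This class is determining for exact subgradients if and only if $\Lambda_k\to\infty$. The same condition is necessary and sufficient for it to contain a point of Fr\'echet differentiability of every Lipschitz function (Theorem~\ref{th:threshold}). So one can prescribe the dimension of a point of differentiability. One can also require that it vanish on any given Lebesgue null set (Corollary~\ref{cor:null}), although not on all of them at once.

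\paragraph{Related works.} Viscosity solutions defined by $\varepsilon$-subdifferentials go back to Crandall and Lions~\cite{CL}. For first order equations in the Wasserstein space, with and without $\varepsilon$, we refer to~\cite{CQ,JMQ,BF,AV,CT}. Different definitions are compared in~\cite{GT,Jimenez}; the latter paper is devoted to the equivalence of strict and ordinary viscosity solutions. These results concern inequalities imposed at singular and regular measures alike. Our results show that the two notions separate on the absolutely continuous measures. For equations with diffusion, an entropy penalization forces the contact points to have densities~\cite{DS}. The test functions are then singular, and they do not produce subgradients of the solution itself.

The squared Wasserstein distance is differentiable at every absolutely continuous measure~\cite{AGS,AJ}, and such measures are commonly regarded as the regular points of the space. Generic differentiability under convexity assumptions is obtained in~\cite{Bertucci}. For general Lipschitz functions, Dello Schiavo~\cite{DelloSchiavo} proved a Rademacher-type theorem for derivatives along flows. The theorem of Preiss~\cite{Preiss}, applied to the lift, gives a dense set of points of Fr\'echet differentiability. We are not aware of earlier results on the absolute continuity or the dimension of these points.

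We borrow several ideas from the theory in Banach spaces. An almost maximal directional derivative yields almost Fr\'echet differentiability; this goes back to Fitzpatrick~\cite{Fitzpatrick}. A countable union of closed porous sets consists of points of nondifferentiability of a single Lipschitz function~\cite{PT}. Theorem~\ref{th:bad} follows this scheme. It needs, in addition, porosity along martingale plans and a construction that excludes one-sided derivatives. The porosity lemma is a quantitative relative of the fact that Baire typical measures are not doubling, which follows from the theorem of O'Neil and Sahlsten on tangent measures~\cite{Sahlsten}. Finally, our positive differentiability result rests on the criterion of Dor\'e and Maleva~\cite{DM}. What we add is a complete space of random variables of prescribed dimension to which that criterion applies.

\paragraph{Structure of the paper.} Section~\ref{sect:notation} fixes the notation. Section~\ref{sect:nonsmooth} contains the results on the location of subgradients and does not involve control. The control problem and the determining classes are introduced in Section~\ref{sect:control}. These classes are characterized in Section~\ref{sect:char}, and the threshold is derived in Section~\ref{sect:threshold}. Two auxiliary facts are proved in the Appendix.

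\section{General notation}\label{sect:notation}
\begin{itemize}
\item $\B_r(x)$ is a closed ball in a metric space $X$, and $\LB(X)$ is the set of real functions that are Lipschitz on each bounded subset of $X$. On a given ball, such a function coincides with a globally Lipschitz one.
\item $\prd$ is the space of probabilities with finite second moment, endowed with the metric $W_2$. We also use the metric $W_1\leq W_2$. The push-forward is denoted by $\sharp$.
\item $\Pi(\mu,\nu)$ is the set of plans between $\mu$ and $\nu$, and $\|\pi\|^2\triangleq\int|y-x|^2\pi(d(x,y))$.
\item $\mathscr{L}_2(\mu)$ is the space of square integrable vector fields, with inner product $\langle\cdot,\cdot\rangle_\mu$ and norm $\|\cdot\|_\mu$. A \emph{smooth gradient} is a field $\nabla\chi$ with $\chi\in C_c^\infty(\rd)$.
\item $\Hh\triangleq L^2([0,1];\rd)$. Its elements are regarded as random variables. The lift of $\phi:\prd\to\mathbb{R}$ is the function $X\mapsto\phi(\Law(X))$ on $\Hh$.
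\item $\Ent$ is the Shannon entropy of a countably valued random variable.
\item $\mathcal{N}_\tau$ is the centered Gaussian measure on $\rd$ with covariance $\tau^2I$, and $\mathcal{N}_0\triangleq\delta_0$.
\item $\Omega_N$ is the set of $\bx=(x_1,\dots,x_N)\in(\rd)^N$ with distinct entries, and $\mu_\bx\triangleq N^{-1}\sum_i\delta_{x_i}$. Every measure in $\prd$ is a limit of measures $\mu_{\bx^N}$ with $\bx^N\in\Omega_N$, $N\to\infty$.
\item A class $S\subset\prd$ is \emph{invariant} if $F\sharp\mu\in S$ whenever $\mu\in S$ and $F$ is a $C^\infty$ diffeomorphism of $\rd$ equal to $\Id$ outside a compact set.
\end{itemize}

\section{Nonsmooth analysis}\label{sect:nonsmooth}

\subsection{Sub- and superdifferentials}
Let $\phi:[0,T]\times\prd\to\mathbb{R}$, $s\in(0,T)$, $\mu\in\prd$ and $(a,p)\in\mathbb{R}\times\mathscr{L}_2(\mu)$. For $\pi\in\Pi(\mu,\nu)$, put
\[
R(t,\pi)\triangleq\phi(t,\nu)-\phi(s,\mu)-a(t-s)-\int p(x)\cdot(y-x)\,\pi(d(x,y)).
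\]

\begin{definition}\label{def:subdiff}
The pair $(a,p)$ belongs to the proximal $\varepsilon$-subdifferential $\partial^-_{P,\varepsilon}\phi(s,\mu)$ if there is $\sigma\geq0$ such that, for all $(t,\nu)$ near $(s,\mu)$ and all $\pi\in\Pi(\mu,\nu)$,
\[
R(t,\pi)\geq-\sigma\big(|t-s|^2+\|\pi\|^2\big)-\varepsilon\big(|t-s|^2+W_2^2(\mu,\nu)\big)^{1/2}.
\]
It belongs to the Fr\'echet subdifferential $\partial_F^-\phi(s,\mu)$ if $R(t,\pi)\geq-o(|t-s|+\|\pi\|)$. In both cases, the superdifferential is $\partial^+\phi\triangleq-\partial^-(-\phi)$.
\end{definition}

For functions of the measure alone we omit $s$ and $a$. Such a function is \emph{differentiable} at $\mu$ if $\partial_F^-\phi(\mu)\cap\partial_F^+\phi(\mu)\neq\varnothing$. By Lemma~\ref{lm:lift}, this is the Fr\'echet differentiability of the lift, that is, differentiability in the sense of Lions.

We record two elementary inequalities. Let $p\in\partial^-_{P,\varepsilon}\phi(\mu)$, or let $p\in\partial_F^-\phi(\mu)$ and $\varepsilon\geq0$. Then, for $v\in\mathscr{L}_2(\mu)$ and $h\downarrow0$,
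\begin{equation}\label{eq:directional}
\phi((\Id+hv)\sharp\mu)-\phi(\mu)\geq h\langle p,v\rangle_\mu-h\varepsilon\|v\|_\mu-o(h).
\end{equation}
Next, if $\chi\in C_c^\infty(\rd)$, $\pi,\pi_o\in\Pi(\mu,\nu)$ and $\pi_o$ is optimal, then
\begin{equation}\label{eq:taylor}
\Big|\int\nabla\chi(x)\cdot(y-x)\,d\pi-\int\nabla\chi(x)\cdot(y-x)\,d\pi_o\Big|\leq\|D^2\chi\|_\infty\|\pi\|^2.
\end{equation}
Indeed, by Taylor's formula both integrals are within $\frac12\|D^2\chi\|_\infty\|\pi\|^2$ of $\int\chi\,d(\nu-\mu)$.

\begin{remark}\label{rem:plans}
In~\cite{AV} and~\cite[\S10.3]{AGS}, a subgradient is a probability $\gamma$ on the cotangent bundle with first marginal $\mu$. Gluing $\gamma$ and $\pi$ conditionally independently over $\mu$ shows that the barycenter of such a proximal or strong Fr\'echet subgradient satisfies Definition~\ref{def:subdiff}. Conversely, $p$ gives $\gamma=(\Id,p)\sharp\mu$. The Bellman inequalities of~\cite{AV} involve only barycenters, so nothing is lost by using maps. Furthermore, if $p$ is an $\mathscr{L}_2(\mu)$-limit of smooth gradients and satisfies the Fr\'echet inequality along optimal plans only, then $p\in\partial_F^-\phi(\mu)$ by~\eqref{eq:taylor}. Hence Theorem~\ref{th:bad} below covers these variants as well.
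\end{remark}

\subsection{Proximal $\varepsilon$-subgradients in an invariant class}

\begin{proposition}\label{prop:eps}
Let $S$ be dense and invariant, $\phi\in\LB(\prd)$ and $\varepsilon>0$. Every nonempty open set $O\subset\prd$ contains a measure $\mu\in S$ such that $\partial^-_{P,\varepsilon}\phi(\mu)$ contains a smooth gradient.
\end{proposition}
\begin{proof}
We may assume that $O$ is bounded. Let $\ell(\mu)$ be the limit, as $r\downarrow0$, of the Lipschitz constant of $\phi$ on $\B_r(\mu)$. If $\ell=0$ on $O$, then zero is a proximal $\varepsilon$-subgradient at each point of $O$. Otherwise we rescale $\phi$ so that $\sup_O\ell=1$. Fix $\delta\in(0,1)$ and put $\lambda\triangleq1-\delta^2$.

First, we find $\mu\in S\cap O$ and $\chi\in C_c^\infty(\rd)$ such that $\|\nabla\chi\|_\mu=1$ and
\begin{equation}\label{eq:steep}
\phi((\Id+t\nabla\chi)\sharp\mu)\geq\phi(\mu)+\lambda t\quad\text{for all small }t\geq0.
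\end{equation}
Arbitrarily close to a point of $O$ where $\ell>\lambda$, there are measures $\mu_\bx$, $\mu_{\mathbf y}$ with $\bx,\mathbf y\in\Omega_N$ and
\[
\phi(\mu_{\mathbf y})-\phi(\mu_\bx)>\lambda W_2(\mu_\bx,\mu_{\mathbf y}).
\]
We label the points so that $x_i\mapsto y_i$ is optimal. Then $(x_i-x_j)\cdot(y_i-y_j)\geq0$, whence $\mathbf z(t)\triangleq(1-t)\bx+t\mathbf y\in\Omega_N$ for $t\in[0,1]$. We may assume that all $\mu_{\mathbf z(t)}$ lie in $O$. At some $t_0\in(0,1)$, the derivative of the Lipschitz function $t\mapsto\phi(\mu_{\mathbf z(t)})$ exists and exceeds $\lambda W_2(\mu_\bx,\mu_{\mathbf y})$. Choose $\chi\in C_c^\infty(\rd)$ with $\nabla\chi=y_i-x_i$ near $z_i(t_0)$ for each $i$, and let $F_t$ be the flow of $\nabla\chi$. For $\nu=\mu_{\mathbf z(t_0)}$ and a small $\tau>0$, we have
\[
\phi(F_\tau\sharp\nu)-\phi(\nu)>\lambda\int_0^\tau\|\nabla\chi\|_{F_t\sharp\nu}\,dt,\qquad F_t\sharp\nu\in O\ \text{ for }t\in[0,\tau].
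\]
Both conditions are open in $\nu$, so they hold for some $\nu\in S$. Hence, at some $t\in(0,\tau)$, the derivative of $t\mapsto\phi(F_t\sharp\nu)$ exists and exceeds $\lambda\|\nabla\chi\|_\mu$, where $\mu\triangleq F_t\sharp\nu\in S\cap O$. Since $F_h=\Id+h\nabla\chi+O(h^2)$ uniformly, this is also the derivative of $h\mapsto\phi((\Id+h\nabla\chi)\sharp\mu)$ at zero. In particular, $\|\nabla\chi\|_\mu\neq0$. Normalizing $\chi$ gives~\eqref{eq:steep}.

Now let $\nu\neq\mu$ be close to $\mu$, and let $\pi_o\in\Pi(\mu,\nu)$ be optimal. Put $w\triangleq W_2(\mu,\nu)$, $t\triangleq w/\delta$ and $b\triangleq\int\nabla\chi(x)\cdot(y-x)\,d\pi_o$. Then $|b|\leq w$ and
\[
W_2((\Id+t\nabla\chi)\sharp\mu,\nu)\leq(t^2-2tb+w^2)^{1/2}\leq t-b+\delta w/2.
\]
The function $\phi$ is $(1+\delta^2)$-Lipschitz near $\mu$. Therefore,
\[
\phi(\nu)-\phi(\mu)\geq(1-\delta^2)t-(1+\delta^2)(t-b+\delta w/2)\geq b-4\delta w.
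\]
By~\eqref{eq:taylor}, $\nabla\chi\in\partial^-_{P,4\delta}\phi(\mu)$. It remains to take $\delta$ small.
\end{proof}

\subsection{A Lipschitz function with no subgradients at regular measures}
Let $\mathscr{D}$ be the class of $\mu\in\prd$ such that
\[
\mu\Big\{x\in\operatorname{supp}\mu:\ \limsup_{r\downarrow0}\frac{\mu(\B_{2r}(x))}{\mu(\B_r(x))}<\infty\Big\}>0.
\]
It contains every measure with an atom. By the Lebesgue differentiation theorem, it also contains every measure with a nonzero absolutely continuous part.

We write $\nu\in\mathcal{M}_r(\mu)$ if, on some probability space, there are $X$ and $Y$ with laws $\mu$ and $\nu$ such that $\E[Y|X]=X$ and $|Y-X|\leq r$. The law $\pi$ of $(X,Y)$ then satisfies
\begin{equation}\label{eq:martingale}
\|\pi\|\leq r,\qquad\int p(x)\cdot(y-x)\,d\pi=0\quad\text{for all }p\in\mathscr{L}_2(\mu).
\end{equation}

\begin{theorem}\label{th:bad}
There is a bounded function $\Phi:\prd\to\mathbb{R}$, $1$-Lipschitz with respect to $W_1$ and hence to $W_2$, with the following property. For each $\mu\in\mathscr{D}$ there are $c>0$, $r_n\downarrow0$ and $\nu_n\in\mathcal{M}_{r_n}(\mu)$ such that, for all large $n$,
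\begin{equation}\label{eq:oscillation}
(-1)^n\big(\Phi(\nu_n)-\Phi(\mu)\big)\geq cr_n.
\end{equation}
In particular, $\partial_F^-\Phi(\mu)=\partial_F^+\Phi(\mu)=\varnothing$ for every $\mu\in\mathscr{D}$.
\end{theorem}

For a natural $k$, let $E_k$ be the set of $\mu\in\prd$ such that
\[
\mu\big\{x:\ \mu(\B_{4\rho}(x))\leq k\mu(\B_\rho(x))\text{ for all }\rho\in(0,1/k)\big\}\geq1/k.
\]
The sets $E_k$ are nonempty and cover $\mathscr{D}$. Put $\Delta_k(\mu)\triangleq\inf\{W_1(\mu,\nu):\nu\in E_k\}$.

\begin{lemma}\label{lm:porous}
For each $k$ there is $c_k\in(0,1)$ such that, for all $\mu\in\prd$ and $r\in(0,1/k]$, some $\nu\in\mathcal{M}_r(\mu)$ satisfies $\Delta_k(\nu)\geq c_kr$.
\end{lemma}
\begin{proof}
We gather the mass into small clusters, each a geometric progression of equal atoms. Put
\[
h\triangleq\frac{r}{\sqrt d+1},\qquad m\triangleq12k^2,\qquad\eta\triangleq\frac{4^{-m}h}{10},\qquad\kappa\triangleq\frac1{10mk}.
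\]
Let $b_j\triangleq(4^{-j},0,\dots,0)$, $j=1,\dots,m$, and let $\bar b$ be the mean of these vectors. Take $X$ with law $\mu$. Round each coordinate of $X-h\bar b$ at random to an adjacent point of $h\mathbb{Z}$, preserving the conditional mean, and call the result $Z$. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $(X,Z)$. The law $\nu$ of $Y\triangleq Z+hb_J$ belongs to $\mathcal{M}_r(\mu)$. It assigns the mass $w_z/m$ to the point $y_{z,j}\triangleq z+hb_j$, where $z\in h\mathbb{Z}^d$ and $w_z\triangleq\Pp(Z=z)$.

Put $B_{z,j}\triangleq\B_\eta(y_{z,j})$, $\rho_j\triangleq4^{-j}h/2<1/k$ and $Q_z\triangleq z+[-h/2,h/2)^d$. The distance from $y_{z,j}$ to any other point $y_{z',i}$ is at least $\frac34 4^{-j}h$. Hence the balls $B_{z,j}$ are disjoint and, for $x\in B_{z,j}$,
\begin{itemize}
\item $\B_{\rho_j}(x)$ lies in $Q_z$ and meets none of the balls $B_{z',i}$ except $B_{z,j}$;
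\item $\B_{4\rho_j}(x)$ contains $B_{z,i}$ for all $i\geq j$.
\end{itemize}

Assume that $W_1(\nu,\nu')\leq\kappa\eta$. Take $Y'$ with law $\nu'$ and $\E|Y-Y'|\leq\kappa\eta$. The event $A\triangleq\{|Y-Y'|>\eta\}$ has probability at most $\kappa$. Put
\[
\beta_z\triangleq\Pp(A,\,Y\in Q_z)+\Pp(A,\,Y'\in Q_z),
\]
and call $z$ good if $\beta_z<w_z/(2m)$. Since $\sum_z\beta_z\leq2\kappa$, the probability that $Z$ is not good is at most $4m\kappa$. If $z$ is good, $j\leq m-3k$ and $x\in B_{z,j}$, then
\[
\nu'(\B_{\rho_j}(x))\leq\frac{w_z}m+\beta_z<\frac{3w_z}{2m},\qquad
\nu'(\B_{4\rho_j}(x))\geq3k\Big(\frac{w_z}m-\beta_z\Big)>k\,\frac{3w_z}{2m}.
\]
So the inequality defining $E_k$ fails at $x$. The set of these points $x$ has $\nu'$-measure at least
\[
1-\kappa-4m\kappa-3k/m>1-1/k.
\]
Thus $\nu'\notin E_k$, and $\Delta_k(\nu)\geq\kappa\eta$. The number $c_k\triangleq\kappa\eta/r$ depends only on $k$ and $d$.
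\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bad}]
Put $t_n\triangleq4^{-n}$, $\vartheta(t)\triangleq\max\{0,1-|t-3|\}$ and
\[
\Delta_{k,n}(\mu)\triangleq\Delta_k\big(\mu*\mathcal{N}_{t_n/(2\sqrt d)}\big),\qquad
\phi_k\triangleq\sum_{n=1}^\infty(-1)^nt_n\,\vartheta(\Delta_{k,n}/t_n).
\]
In this proof, Lipschitz constants refer to $W_1$. Each $\Delta_{k,n}$ is $1$-Lipschitz, and $|\Delta_{k,n}-\Delta_k|\leq t_n/2$. Hence the $n$-th term is $1$-Lipschitz and vanishes unless $\Delta_k\in(\frac32t_n,\frac92t_n)$. These intervals are disjoint. Therefore $|\phi_k|\leq1$ and $\phi_k$ is $2$-Lipschitz.

If $\Delta_k(\mu)>0$, only finitely many terms are nonzero near $\mu$. By Lemma~\ref{lm:gauss},
\begin{equation}\label{eq:flat}
\sup\big\{|\phi_k(\nu)-\phi_k(\mu)|:\ \nu\in\mathcal{M}_r(\mu)\big\}=O(r^2)\quad\text{as }r\downarrow0.
\end{equation}

If $\Delta_k(\mu)=0$, then $\phi_k(\mu)=0$. Put $r_n\triangleq3t_n/c_k$. For large $n$, Lemma~\ref{lm:porous} gives a pair $(X,Y)$ as in the definition of $\mathcal{M}_{r_n}(\mu)$ with $\Delta_k(\Law(Y))\geq3t_n$. The laws of $X+\tau(Y-X)$, $\tau\in[0,1]$, form a continuous curve in $\mathcal{M}_{r_n}(\mu)$. So one of them, $\nu_n$, satisfies $\Delta_k(\nu_n)=3t_n$. Consequently,
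\begin{equation}\label{eq:kick}
(-1)^n\big(\phi_k(\nu_n)-\phi_k(\mu)\big)\geq t_n/2=c_kr_n/6.
\end{equation}

Now let $\omega_1\triangleq1/4$, $\omega_{k+1}\triangleq c_k\omega_k/48$ and $\Phi\triangleq\sum_k\omega_k\phi_k$. This function is bounded and $1$-Lipschitz. The Lipschitz constant of $\sum_{j>k}\omega_j\phi_j$ is at most $4\omega_{k+1}=c_k\omega_k/12$. Given $\mu\in\mathscr{D}$, let $k$ be the least index with $\Delta_k(\mu)=0$. Applying~\eqref{eq:flat} to the smaller indices and~\eqref{eq:kick} to $k$, we get
\[
(-1)^n\big(\Phi(\nu_n)-\Phi(\mu)\big)\geq c_k\omega_kr_n/12-O(r_n^2).
\]
This proves~\eqref{eq:oscillation}. By~\eqref{eq:martingale}, the odd $n$ exclude subgradients and the even $n$ exclude supergradients.
\end{proof}

\subsection{Differentiability at measures of prescribed dimension}
A \emph{gauge} is a nondecreasing sequence $\Lambda=(\Lambda_k)_{k\geq0}$ with $\Lambda_0\geq1$. For $\alpha\in[0,d]$, let $\mathscr{R}(\alpha,\Lambda)$ be the class of $\mu\in\prd$ that satisfy~\eqref{eq:R}. If $\Lambda_k=o(k)$, these measures have local dimension $\alpha$ almost everywhere.

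A gauge is \emph{slow} if $\Lambda_{k+1}\leq\Lambda_k+1$. Every unbounded gauge dominates a slow unbounded one, namely $\Lambda'_0\triangleq\Lambda_0$, $\Lambda'_{k+1}\triangleq\min\{\Lambda'_k+1,\Lambda_{k+1}\}$. For a slow gauge the class $\mathscr{R}(\alpha,\Lambda)$ is invariant. Indeed, if $F$ and $F^{-1}$ are $e^j$-Lipschitz, then $(F\sharp\mu)(\B_{e^{-k}}(F(x)))$ lies between $\mu(\B_{e^{-k-j}}(x))$ and $\mu(\B_{e^{-k+j}}(x))$, while $\Lambda_{k+j}\leq(1+j)\Lambda_k$.

\begin{theorem}\label{th:good}
Let $\alpha\in[0,d]$, let $\Lambda$ be an unbounded gauge, and let $\phi\in\LB(\prd)$. The measures in $\mathscr{R}(\alpha,\Lambda)$ at which $\phi$ is differentiable form a dense subset of $\prd$.
\end{theorem}

We use the following criterion.

\begin{theorem}[Dor\'e and Maleva {\cite[Theorem 3.1]{DM}}]\label{th:DM}
Let $\mathcal{X}$ be a nonempty complete metric space, $\mathcal{Y}$ a Banach space with separable dual, and $\operatorname{p}:\mathcal{X}\to\mathcal{Y}$ a continuous map. Assume that, for each $\eta>0$, $\xi\in\mathcal{X}$ and open neighborhood $O$ of $\xi$, the following holds for all sufficiently small $\delta>0$: given $y_1,y_2,y_3\in\B_\delta(\operatorname{p}(\xi))$, there are $y_1',y_2',y_3'$ with
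\[
\|y_i'-y_i\|\leq\eta\delta,\qquad[y_1',y_2']\cup[y_2',y_3']\subset\operatorname{p}(O).
\]
Then every Lipschitz function $\mathcal{Y}\to\mathbb{R}$ is Fr\'echet differentiable at the points of a dense subset of $\operatorname{p}(\mathcal{X})$.
\end{theorem}

To build $\mathcal{X}$, we replace the masses of balls by quantities whose logarithms depend on the random variable in a Lipschitz way. For $X\in\Hh$ with law $\mu$ and integers $k,n\geq0$, put
\begin{gather*}
K_k\mu(x)\triangleq\int\exp(-e^k|x-y|)\,\mu(dy),\qquad I_k(X)\triangleq-\ln K_k\mu(X),\\
\Psi_n(X)\triangleq\E\max_{0\leq k\leq n}|I_k(X)-\alpha k|.
\end{gather*}
By Jensen's inequality, $0\leq I_k(X)\leq e^k(|X|+\E|X|)$, so $\Psi_n$ is finite. In this subsection, $C$ denotes constants that depend only on $d$ and $\alpha$.

\begin{lemma}\label{lm:lipschitz}
For $X,Y\in\Hh$,
\[
\E|I_k(X)-I_k(Y)|\leq Ce^k\,\E|X-Y|,\qquad|\Psi_n(X)-\Psi_n(Y)|\leq Ce^n\,\E|X-Y|.
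\]
\end{lemma}
\begin{proof}
Let $\mu=\Law(X)$ and $w(x,x')\triangleq\exp(-e^k|x-x'|)/K_k\mu(x)$. Then $\int w(x,x')\mu(dx')=1$. Partition $\rd$ into grid cubes $Q$ of side $e^{-k}$. For $x\in Q$ we have $K_k\mu(x)\geq e^{-\sqrt d}\mu(Q)$. Hence, for every $x'$,
\begin{equation}\label{eq:column}
\int w(x,x')\,\mu(dx)\leq e^{\sqrt d}\sum_Q\exp(-e^k\dist(x',Q))\leq C.
\end{equation}
Let $(X',Y')$ be an independent copy of $(X,Y)$, and let $\E'$ denote integration over this copy. The triangle inequality and Jensen's inequality give
\[
\begin{split}
I_k(Y)-I_k(X)&\leq e^k|X-Y|-\ln\E'\big[w(X,X')\exp(-e^k|X'-Y'|)\big]\\
&\leq e^k|X-Y|+e^k\,\E'\big[w(X,X')|X'-Y'|\big].
\end{split}
\]
The right-hand side is nonnegative. By~\eqref{eq:column}, its mean is at most $Ce^k\E|X-Y|$. Exchanging $X$ and $Y$ completes the proof of the first estimate. The second follows by summation over $k\leq n$.
\end{proof}

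Fix a probability $\zeta$ on $\B_1(0)$ such that $\zeta(\B_r(x))\leq Cr^\alpha$ for all $x$ and $r>0$, and $\zeta(\B_r(x))\geq r^\alpha/C$ for $x\in\operatorname{supp}\zeta$ and $r\leq1$. One can take $\delta_0$ for $\alpha=0$, the uniform measure on a cube for $\alpha=d$, and a product of $d$ Cantor measures of dimension $\alpha/d$ otherwise. For integers $j\geq0$,
\begin{equation}\label{eq:zeta}
K_j\zeta(x)\geq C^{-1}e^{-\alpha j}\ \text{ on }\operatorname{supp}\zeta,\qquad K_j\zeta(x)\leq Ce^{-\alpha j}e^{-|x|}\ \text{ on }\rd.
\end{equation}
The first bound is immediate, and so is the second for $j=0$. For $j\geq1$ we have $e^j\geq1+e^j/2$, so that
\[
K_j\zeta(x)\leq e^{1-|x|}\int\exp(-e^j|x-y|/2)\,\zeta(dy)=e^{1-|x|}\int_0^\infty e^{-t}\zeta(\B_{2te^{-j}}(x))\,dt,
\]
which gives the second bound.

The next lemma is the key step. A perturbation at one scale can be arranged to increase all the functionals $\Psi_m$ by a bounded amount, whatever that scale is.

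\begin{lemma}\label{lm:segment}
Let $n\geq0$, $h\triangleq e^{-n}$, $M\geq1$, and let $X,A,B,Z\in\Hh$ be such that
\begin{itemize}
\item $A$ and $B$ take values in $h\mathbb{Z}^d$, $\|A-X\|\leq Mh$ and $\|B-X\|\leq Mh$;
\item $Z$ has law $\zeta$ and is independent of $(A,B)$.
\end{itemize}
Then, for every $Y\in[A+hZ,B+hZ]$ and every $m\geq0$,
\[
\Psi_m(Y)\leq\Psi_{\min\{m,n\}}(X)+CM\min\{1,e^{m-n}\}.
\]
\end{lemma}
\begin{proof}
Since $\|Y-X\|\leq2Mh$, the case $m\leq n$ follows from Lemma~\ref{lm:lipschitz}. It remains to prove that $\Psi_m(Y)\leq\Psi_n(Y)+CM$ for $m>n$.

Write $Y=V+hZ$ with $V=(1-t)A+tB$. Let $\nu$ and $\nu_V$ be the laws of $Y$ and $V$. The variable $V$ is countably valued and independent of $Z$. So, for $k\geq n$,
\[
K_k\nu(Y)=\sum_v\nu_V(\{v\})\,K_{k-n}\zeta\Big(\frac{V-v}h+Z\Big).
\]
We bound this sum from below by the term $v=V$ and use both parts of~\eqref{eq:zeta}:
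\[
C^{-1}\nu_V(\{V\})\leq e^{\alpha(k-n)}K_k\nu(Y)\leq CK_n\nu_V(V).
\]
Put $J\triangleq-\ln\nu_V(\{V\})\geq I_n(V)$. Almost surely, all the numbers $I_k(Y)-\alpha(k-n)$ with $k\geq n$ lie in $[I_n(V)-C,J+C]$. Comparing each of them with the one for $k=n$, and using $\E J=\Ent(V)$, we obtain
\begin{equation}\label{eq:entropy}
\Psi_m(Y)\leq\Psi_n(Y)+\Ent(V)-\E I_n(V)+2C.
\end{equation}

Now $\Ent(V)\leq\Ent(A)+\Ent(B-A)$. Put $\Sigma\triangleq\sum_{z\in\mathbb{Z}^d}e^{-|z|}$. The Gibbs inequality with the weights $e^{-|z|}/\Sigma$ gives
\[
\Ent(B-A)\leq h^{-1}\E|B-A|+\ln\Sigma\leq2M+\ln\Sigma.
\]
If $\nu_A$ is the law of $A$, Jensen's inequality gives
\[
\Ent(A)-\E I_n(A)=\E\ln\frac{K_n\nu_A(A)}{\nu_A(\{A\})}\leq\ln\sum_{a\in h\mathbb{Z}^d}K_n\nu_A(a)=\ln\Sigma.
\]
Finally, $\E I_n(A)-\E I_n(V)\leq CM$ by Lemma~\ref{lm:lipschitz}. These three estimates and~\eqref{eq:entropy} prove the lemma.
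\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:good}]
We may assume that $\phi$ is globally Lipschitz and that $\Lambda$ is slow. Choose $n_1<n_2<\dots$ with $\Lambda_{n_j}\geq j^3$. Put $\lambda_m\triangleq1$ for $m\leq n_1$ and $\lambda_m\triangleq j$ for $n_j<m\leq n_{j+1}$. Define
\[
\mathcal{X}\triangleq\{(c,X)\in\mathbb{R}\times\Hh:\ \Psi_m(X)\leq c\lambda_m\text{ for all }m\},\qquad\operatorname{p}(c,X)\triangleq X.
\]
By Lemma~\ref{lm:lipschitz}, $\mathcal{X}$ is closed and hence complete.

Since $[0,1]$ is atomless, for every countably valued random variable there is an independent $Z\in\Hh$ with law $\zeta$. If $A$ is obtained by rounding $X\in\Hh$ to $e^{-n}\mathbb{Z}^d$, then Lemma~\ref{lm:segment} with $B=A$ shows that $\sup_m\Psi_m(A+e^{-n}Z)<\infty$. Thus $\operatorname{p}(\mathcal{X})$ is dense in $\Hh$.

Let us verify the hypothesis of Theorem~\ref{th:DM}. Take $(c,X)\in\mathcal{X}$, $\eta,\delta\in(0,1)$ and $X_1,X_2,X_3\in\B_\delta(X)$. Let $n$ be the least integer such that $h\triangleq e^{-n}$ satisfies $(\sqrt d+1)h\leq\eta\delta$. Round $X_i$ to $h\mathbb{Z}^d$ and call the result $A_i$. Choose $Z$ with law $\zeta$ independent of $(A_1,A_2,A_3)$, and put $X_i'\triangleq A_i+hZ$. Then $\|X_i'-X_i\|\leq\eta\delta$ and $\|A_i-X\|\leq Mh$, where $M\triangleq\sqrt d+e(\sqrt d+1)/\eta$. By Lemma~\ref{lm:segment}, each $Y\in[X_1',X_2']\cup[X_2',X_3']$ satisfies
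\[
(c+\kappa_n,Y)\in\mathcal{X},\qquad\kappa_n\triangleq CM\sup_m\frac{\min\{1,e^{m-n}\}}{\lambda_m}.
\]
Moreover, $\|Y-X\|\leq2\delta$. As $\delta\downarrow0$, we have $n\to\infty$, and $\kappa_n\to0$ because $\lambda_m\to\infty$. So, for small $\delta$, all these pairs lie in a prescribed neighborhood of $(c,X)$.

By Theorem~\ref{th:DM}, the lift of $\phi$ is Fr\'echet differentiable at a set of points of $\operatorname{p}(\mathcal{X})$ that is dense in $\Hh$. In view of Lemma~\ref{lm:lift}, it remains to show that $\mu\triangleq\Law(X)\in\mathscr{R}(\alpha,\Lambda)$ for $(c,X)\in\mathcal{X}$. We have
\[
\E\sup_{k>n_1}\frac{|I_k(X)-\alpha k|}{\Lambda_k}\leq\sum_{j=1}^\infty\frac{\Psi_{n_{j+1}}(X)}{j^3}\leq c\sum_{j=1}^\infty\frac1{j^2}<\infty.
\]
Hence, for $\mu$-a.e.\ $x$, there is $b=b(x)$ such that $|\ln K_k\mu(x)+\alpha k|\leq b\Lambda_k$ for all $k$. Splitting the integral $K_{k+j}\mu(x)$ at the radius $e^{-k}$, we get, for $j\geq1$,
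\[
K_{k+j}\mu(x)-\exp(1-e^j)K_k\mu(x)\leq\mu(\B_{e^{-k}}(x))\leq eK_k\mu(x).
\]
Take $j=\lceil\Lambda_k\rceil\leq2\Lambda_k$. Since $\Lambda$ is slow, $\Lambda_{k+j}\leq3\Lambda_k$, and so
\[
e^{-(2\alpha+3b)\Lambda_k}-\exp\big(1-e^{\Lambda_k}+b\Lambda_k\big)\leq e^{\alpha k}\mu(\B_{e^{-k}}(x))\leq e^{1+b\Lambda_k}.
\]
For large $k$, the left-hand side is at least half of its first term. This gives~\eqref{eq:R}.
\end{proof}

\section{Controlled continuity equation}\label{sect:control}
We work under the assumptions of~\cite{AV} with a Lipschitz terminal cost:
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a compact metric space;
\item $f$ is continuous, Lipschitz in $(x,m)$ uniformly in $(t,u)$, and, for some modulus $\omega_f$,
\[
|f(s,x,m,u)-f(t,x,m,u)|\leq\omega_f(|s-t|)(1+|x|+W_2(m,\delta_0));
\]
\item $L$ is continuous and Lipschitz in $m$ uniformly in $(t,u)$;
\item $G\in\LB(\prd)$.
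\end{enumerate}
The value $\Val(s,\mu)$ is the infimum of~\eqref{eq:payoff} over relaxed controls. We use the following standard facts (see~\cite[Section 4]{AV} and~\cite{Warga}). The solution of~\eqref{eq:dynamics} is the push-forward of $\mu$ by the flow of its velocity field. Piecewise constant controls give the same infimum. By Gronwall's inequality and dynamic programming, $\Val\in\LB([0,T]\times\prd)$.

The Bellman equation is $\partial_t\varphi+H(t,\mu,\nabla_\mu\varphi)=0$, where
\[
H(s,\mu,p)\triangleq\min_{u\in U}\big[\langle p,f(s,\cdot,\mu,u)\rangle_\mu+L(s,\mu,u)\big].
\]

\begin{definition}\label{def:solution}
Let $S\subset\prd$ and $\varphi:[0,T]\times\prd\to\mathbb{R}$.

We call $\varphi$ a \emph{strict supersolution on $S$} if, for every bounded $D\subset S$, there are $C,\varepsilon_0>0$ such that
\[
a+H(s,\mu,p)\leq C\varepsilon
\]
whenever $(s,\mu)\in(0,T)\times D$, $\varepsilon\in(0,\varepsilon_0)$, $(a,p)\in\partial^-_{P,\varepsilon}\varphi(s,\mu)$ and $p$ is a smooth gradient.

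We call $\varphi$ an \emph{exact supersolution on $S$} if $a+H(s,\mu,p)\leq0$ whenever $(s,\mu)\in(0,T)\times S$ and $(a,p)\in\partial_F^-\varphi(s,\mu)$.

Subsolutions are defined by superdifferentials and the inequalities $a+H\geq-C\varepsilon$ and $a+H\geq0$, respectively. A solution is both a subsolution and a supersolution.
\end{definition}

A smooth gradient is a multiple of an optimal displacement. So, even for $S=\prd$, the strict notion asks no more than the hypotheses of the bounds in~\cite[Sections 6 and 7]{AV}. All subgradients used here are directional ones in the sense of that paper. Hence, by~\cite[Section 5]{AV}, $\Val$ is both a strict and an exact solution on $\prd$.

\begin{definition}
A class $S$ is \emph{strictly} (respectively, \emph{exactly}) \emph{determining} if the following holds for all data satisfying (C1)--(C4) and all $\varphi\in\LB([0,T]\times\prd)$:
\begin{itemize}
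\item if $\varphi$ is a strict (exact) supersolution on $S$ and $\varphi(T,\cdot)\geq G$, then $\varphi\geq\Val$;
\item if $\varphi$ is a strict (exact) subsolution on $S$ and $\varphi(T,\cdot)\leq G$, then $\varphi\leq\Val$.
\end{itemize}
\end{definition}
A class that contains a determining class is itself determining.

\section{Characterization of determining classes}\label{sect:char}
We say that $S$ \emph{captures subgradients} if, for every $\phi\in\LB(\prd)$, the set $\{\mu\in S:\partial_F^-\phi(\mu)\neq\varnothing\}$ is dense in $\prd$.

\begin{theorem}\label{th:determining}
An invariant class is strictly determining if and only if it is dense. It is exactly determining if and only if it captures subgradients.
\end{theorem}

\begin{corollary}\label{cor:strict}
Let $S$ be the class of absolutely continuous measures, of measures with densities in $C_c^\infty(\rd)$, or of finitely supported measures. Then $\Val$ is the only strict solution on $S$ in $\LB([0,T]\times\prd)$ with terminal value $G$.
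\end{corollary}

We prove the theorem by transferring the Bellman inequalities from $S$ to systems of $N$ particles. Put $\varphi^N(t,\bx)\triangleq\varphi(t,\mu_\bx)$ and $\mathbf f(t,\bx,u)\triangleq(f(t,x_i,\mu_\bx,u))_{i=1}^N$. Proximal subgradients of $\varphi^N$ are understood in the usual Euclidean sense.

\begin{lemma}\label{lm:transfer}
Let $S$ be dense and invariant, $\varphi\in\LB([0,T]\times\prd)$, and let $(a,\bq)$ be a proximal subgradient of $\varphi^N$ at $(s,\bx)\in(0,T)\times\Omega_N$. For large $n$, there are $(s_n,\mu_n)\in(0,T)\times S$ and $(a_n,p_n)\in\partial^-_{P,2/n}\varphi(s_n,\mu_n)$, with $p_n$ a smooth gradient, such that $(s_n,\mu_n,a_n)\to(s,\mu_\bx,a)$ and
\begin{equation}\label{eq:convergence}
\sup_{u\in U}\big|\langle p_n,f(s_n,\cdot,\mu_n,u)\rangle_{\mu_n}-\bq\cdot\mathbf f(s,\bx,u)\big|\to0.
\end{equation}
If $S$ captures subgradients, the same convergences can be achieved with $(a_n,p_n)\in\partial_F^-\varphi(s_n,\mu_n)$ instead.
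\end{lemma}
\begin{proof}
Choose $\theta_i\in C_c^\infty(\rd;[0,1])$ with disjoint supports and $\theta_i(x_i)=1$. For $\bw\in(\rd)^N$, put $v_\bw\triangleq\sum_i\theta_iw_i$ and $F_\bw\triangleq\Id+v_\bw$. Then $F_\bw\sharp\mu_\bx=\mu_{\bx+\bw}$. We use a Moreau--Yosida regularization in these finitely many directions:
\begin{gather*}
\Gamma(\nu,\tau,\bw)\triangleq\varphi(s+\tau,F_\bw\sharp\nu)-a\tau-\bq\cdot\bw+\sigma(\tau^2+|\bw|^2),\\
\phi(\nu)\triangleq\min\{\Gamma(\nu,\tau,\bw):\ \tau^2+|\bw|^2\leq\rho^2\}.
\end{gather*}
Here $\sigma$ is large and $\rho<\min\{s,T-s\}$ is small, so that $(0,0)$ is the only minimizer for $\nu=\mu_\bx$, and $v_\bw$ is $\frac12$-Lipschitz for $|\bw|\leq\rho$. Then $F_\bw$ is a diffeomorphism with a $2$-Lipschitz inverse, and $\phi\in\LB(\prd)$.

By Proposition~\ref{prop:eps}, there are $\nu_n\in S$ converging to $\mu_\bx$ and smooth gradients $g_n\in\partial^-_{P,1/n}\phi(\nu_n)$. For the last assertion of the lemma, we choose $\nu_n$ and $g_n\in\partial_F^-\phi(\nu_n)$ instead. In either case, \eqref{eq:directional} with $v=g_n$ shows that the norms $\|g_n\|_{\nu_n}$ are bounded. Let $(\tau_n,\bw_n)$ be a minimizer for $\nu_n$. Since $\Gamma(\nu_n,\cdot)\to\Gamma(\mu_\bx,\cdot)$ uniformly, $(\tau_n,\bw_n)\to0$. Put $\Xi_n\triangleq F_{\bw_n}^{-1}$ and
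\[
s_n\triangleq s+\tau_n,\quad\mu_n\triangleq F_{\bw_n}\sharp\nu_n\in S,\quad a_n\triangleq a-2\sigma\tau_n,\quad p_n\triangleq(D\Xi_n)^\top(g_n\circ\Xi_n).
\]
Then $(s_n,\mu_n,a_n)\to(s,\mu_\bx,a)$, and the norms $\|p_n\|_{\mu_n}$ are bounded. If $g_n=\nabla\chi$, then $p_n=\nabla(\chi\circ\Xi_n)$ is a smooth gradient.

Let us check that $(a_n,p_n)$ is a subgradient. The inequality $\phi(\Xi_n\sharp\nu)\leq\Gamma(\Xi_n\sharp\nu,t-s,\bw_n)$ holds for $t$ near $s_n$, with equality at $(t,\nu)=(s_n,\mu_n)$. Hence
\[
\varphi(t,\nu)-\varphi(s_n,\mu_n)\geq\phi(\Xi_n\sharp\nu)-\phi(\nu_n)+a_n(t-s_n)-\sigma(t-s_n)^2.
\]
Given $\pi\in\Pi(\mu_n,\nu)$, we apply the subgradient inequality for $g_n$ to the plan $(\Xi_n\times\Xi_n)\sharp\pi$. Its norm is at most $2\|\pi\|$, and $W_2(\nu_n,\Xi_n\sharp\nu)\leq2W_2(\mu_n,\nu)$. The resulting linear term differs from $\int p_n(x)\cdot(y-x)\,d\pi$ by at most
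\[
C\int|g_n(\Xi_n(x))|\min\{|y-x|,|y-x|^2\}\,d\pi.
\]
This is $O(\|\pi\|^2)$ if $g_n$ is bounded. For general $g_n$ and every $M>0$, it is at most $CM\|\pi\|^2+C\|g_n\mathbf 1_{|g_n|>M}\|_{\nu_n}\|\pi\|$, so it is $o(\|\pi\|)$. This proves the required inclusion in both cases.

Next, we identify the limit. Let $|\bw|=1$ and let $h>0$ be small. Below, $C$ does not depend on $n$, $h$ and $\bw$. We have
\[
\big|F_{\bw_n-h\bw}(F_{h\bw}(x))-F_{\bw_n}(x)\big|=\big|v_{\bw_n-h\bw}(x+hv_\bw(x))-v_{\bw_n-h\bw}(x)\big|\leq Ch(|\bw_n|+h).
\]
Using $(\tau_n,\bw_n-h\bw)$ as a competitor in the definition of $\phi(F_{h\bw}\sharp\nu_n)$, we obtain
\[
\phi(F_{h\bw}\sharp\nu_n)-\phi(\nu_n)\leq h\,\bq\cdot\bw+Ch(|\bw_n|+h).
\]
We compare this with~\eqref{eq:directional}, let $h\downarrow0$, and repeat the argument for $-\bw$. This gives $|\langle g_n,v_\bw\rangle_{\nu_n}-\bq\cdot\bw|\leq C|\bw_n|+1/n$. Moreover,
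\[
\langle p_n,v_\bw\rangle_{\mu_n}=\big\langle g_n,(DF_{\bw_n})^{-1}(v_\bw\circ F_{\bw_n})\big\rangle_{\nu_n}
\]
differs from $\langle g_n,v_\bw\rangle_{\nu_n}$ by at most $C|\bw_n|$. Thus $\langle p_n,v_\bw\rangle_{\mu_n}\to\bq\cdot\bw$ uniformly on bounded sets of $\bw$.

Finally, the fields $r_{n,u}\triangleq f(s_n,\cdot,\mu_n,u)-v_{\mathbf f(s,\bx,u)}$ have a common Lipschitz constant. At the points $x_i$ they tend to zero uniformly in $u$. Hence
\[
\|r_{n,u}\|_{\mu_n}\leq\|r_{n,u}\|_{\mu_\bx}+CW_2(\mu_n,\mu_\bx)\to0
\]
uniformly in $u$, and~\eqref{eq:convergence} follows.
\end{proof}

We also need the classical theorem on weak decrease (see~\cite[\S12.2]{Clarke} and~\cite[\S4.6]{CLSW}). Let $\mathcal{F}$ be a continuous multifunction on $\mathbb{R}^n$ with nonempty compact convex values and linear growth. Let $V$ be continuous on an open set $\mathcal{O}$, and assume that $\min_{w\in\mathcal{F}(y)}\xi\cdot w\leq0$ for each $y\in\mathcal{O}$ and each proximal subgradient $\xi$ of $V$ at $y$. Then, for each $y_0\in\mathcal{O}$, some solution of $\dot y\in\mathcal{F}(y)$ starting at $y_0$ satisfies $V(y(t))\leq V(y_0)$ until it leaves $\mathcal{O}$.

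\begin{proof}[Proof of Theorem~\ref{th:determining}]
We start with sufficiency and treat the two cases together. Let $\varphi$ be a supersolution on $S$ with $\varphi(T,\cdot)\geq G$. Passing to the limit along the sequence from Lemma~\ref{lm:transfer}, we get
\begin{equation}\label{eq:particles}
a+\min_{u\in U}\big[\bq\cdot\mathbf f(s,\bx,u)+L(s,\mu_\bx,u)\big]\leq0
\end{equation}
for every proximal subgradient $(a,\bq)$ of $\varphi^N$ at every $(s,\bx)\in(0,T)\times\Omega_N$. We extend the data as constants in time outside $[0,T]$ and apply the weak decrease theorem with
\begin{gather*}
\mathcal{O}\triangleq(0,T)\times\Omega_N\times\mathbb{R},\qquad V(t,\bx,z)\triangleq\varphi^N(t,\bx)+z,\\
\mathcal{F}(t,\bx,z)\triangleq\operatorname{co}\{(1,\mathbf f(t,\bx,u),L(t,\mu_\bx,u)):\ u\in U\},
\end{gather*}
and the initial point $(s,\bx,0)$. By Filippov's lemma, the resulting trajectory is generated by a relaxed control, and $m_t=\mu_{\bx(t)}$ is the corresponding solution of the continuity equation. Since $f$ is Lipschitz in $x$, the distances between the particles decay at most exponentially. So the trajectory stays in $\mathcal{O}$ for $t<T$. Letting $t\uparrow T$, we see that the cost of this control is at most $\varphi(s,\mu_\bx)$. Thus $\Val\leq\varphi$ on a dense set and, by continuity, everywhere.

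Let $\varphi$ be a subsolution on $S$ with $\varphi(T,\cdot)\leq G$. Lemma~\ref{lm:transfer} for $-\varphi$ gives the reverse of~\eqref{eq:particles} for proximal supergradients of $\varphi^N$. For each fixed $u\in U$, the weak decrease theorem then applies to $-V$ and the single vector field $(1,\mathbf f,L)$ with this $u$, whose trajectories are unique. Applying it on each interval of constancy, we find that $\varphi(s,\mu_\bx)$ does not exceed the cost of any piecewise constant control. Hence $\varphi\leq\Val$.

To prove necessity, take $f=0$, $L=0$ and $G=0$, so that $H=0$ and $\Val=0$. Suppose that $S$ does not capture subgradients. Then some globally Lipschitz function $\phi$ has no Fr\'echet subgradients on $S\cap\B_\rho(\mu_0)$ for some ball. Put
\[
\phi_1\triangleq\phi-\phi(\mu_0)-1+\sigma W_2^2(\cdot,\mu_0),\qquad\varphi(t,\mu)\triangleq(T-t)\min\{0,\phi_1(\mu)\},
\]
with $\sigma$ so large that $\phi_1>0$ outside $\B_\rho(\mu_0)$. The function $W_2^2(\cdot,\mu_0)$ has a Fr\'echet supergradient at each $\mu$. Indeed, if $(X,Z)$ is an optimal coupling of $\mu$ and $\mu_0$, conditionally independent gluing shows that $x\mapsto2(x-\E[Z|X=x])$ is one. At a point where $\phi_1(\mu)\leq0$, a Fr\'echet subgradient of $\varphi$ gives one of $\phi_1$, and hence one of $\phi$. This is impossible for $\mu\in S$. Near the points where $\phi_1(\mu)>0$, the function $\varphi$ vanishes. So $\varphi$ is an exact supersolution on $S$, while $\varphi(0,\mu_0)=-T<0$.

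If $S$ is not dense, we take a ball disjoint from $S$ and $\phi=0$. The same function $\varphi$ vanishes near $(0,T)\times S$. Its proximal $\varepsilon$-subgradients there satisfy $|a|\leq\varepsilon$, so it is a strict supersolution on $S$.
\end{proof}

\section{The threshold for exact solutions}\label{sect:threshold}
First, we show that Corollary~\ref{cor:strict} is false for exact solutions, whatever the control problem is.

\begin{theorem}\label{th:nonunique}
Every $\psi\in\LB([0,T]\times\prd)$ is a limit, uniform on bounded sets, of functions $\varphi_\eta\in\LB([0,T]\times\prd)$ that are exact solutions on $\mathscr{D}$ and satisfy $\varphi_\eta(T,\cdot)=\psi(T,\cdot)$. In particular, for all data satisfying (C1)--(C4), neither bound for the value function follows from the exact inequalities on $\mathscr{D}$.
\end{theorem}
\begin{proof}
With $\Phi$ from Theorem~\ref{th:bad} and $\eta>0$, put
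\[
\varphi_\eta(t,\mu)\triangleq\psi(t,\mu*\mathcal{N}_{\eta(T-t)})+\eta(T-t)\Phi(\mu).
\]
We have $W_2(\mu*\mathcal{N}_\tau,\nu*\mathcal{N}_{\tau'})\leq W_2(\mu,\nu)+\sqrt d\,|\tau-\tau'|$. This gives the Lipschitz property and the convergence as $\eta\downarrow0$. Let $s\in(0,T)$ and $\mu\in\mathscr{D}$. By~\eqref{eq:oscillation} and Lemma~\ref{lm:gauss},
\[
(-1)^n\big(\varphi_\eta(s,\nu_n)-\varphi_\eta(s,\mu)\big)\geq\eta(T-s)cr_n-O(r_n^2).
\]
By~\eqref{eq:martingale}, both $\partial_F^-\varphi_\eta(s,\mu)$ and $\partial_F^+\varphi_\eta(s,\mu)$ are empty. So $\varphi_\eta$ is an exact solution on $\mathscr{D}$. For the last assertion, take $\psi=\Val\pm(T-t)$ and a small $\eta$.
\end{proof}

\begin{theorem}\label{th:threshold}
For $\alpha\in[0,d]$ and a gauge $\Lambda$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\Lambda$ is unbounded;
\item every Lipschitz function on $\prd$ is differentiable at some measure in $\mathscr{R}(\alpha,\Lambda)$;
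\item $\mathscr{R}(\alpha,\Lambda)$ is exactly determining.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Lambda$ be unbounded. Theorem~\ref{th:good} gives (ii). Choose a slow unbounded gauge $\Lambda'\leq\Lambda$. The subclass $\mathscr{R}(\alpha,\Lambda')$ is invariant, and it captures subgradients by Theorem~\ref{th:good}. So Theorem~\ref{th:determining} gives (iii).

Let $\Lambda$ be bounded and $\mu\in\mathscr{R}(\alpha,\Lambda)$. For $\mu$-a.e.\ $x$, the ratio $\mu(\B_r(x))/r^\alpha$ is bounded away from zero and infinity for $r\leq1$. Hence $\mathscr{R}(\alpha,\Lambda)\subset\mathscr{D}$. Theorems~\ref{th:bad} and~\ref{th:nonunique} show that (ii) and (iii) fail.
\end{proof}

\begin{corollary}\label{cor:null}
Let $A\subset\rd$ be a Borel set of Lebesgue measure zero. The class $\{\mu\in\prd:\mu(A)=0\}$ is exactly determining and contains a dense set of points of differentiability of every Lipschitz function. The intersection of these classes over all such $A$ has neither property.
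\end{corollary}
\begin{proof}
Choose balls $B_i$ of radii $e^{-k_i}$, $k_i\in\mathbb{N}$, that cover each point of $A$ infinitely often and satisfy $\sum_ie^{-dk_i}<\infty$. Choose an unbounded gauge that grows so slowly that
\[
\sum_i\exp(-dk_i+\Lambda_{k_i}^2)<\infty.
\]
Let $\mu\in\mathscr{R}(d,\Lambda)$. The sets
\[
A_m\triangleq\big\{x:\ \mu(\B_{e^{-k}}(x))\leq\exp(-dk+\Lambda_k^2)\text{ for all }k\geq m\big\}
\]
cover $\mu$-almost all of $\rd$. If $k_i>m$ and $B_i$ meets $A_m$, then $B_i$ lies in a ball of radius $e^{1-k_i}$ centered in $A_m$. So $\mu(B_i)\leq e^d\exp(-dk_i+\Lambda_{k_i}^2)$. Only finitely many $i$ have $k_i\leq m$, and the Borel--Cantelli lemma gives $\mu(A\cap A_m)=0$. Thus $\mu(A)=0$ for all $\mu\in\mathscr{R}(d,\Lambda)$, and Theorems~\ref{th:good} and~\ref{th:threshold} apply. The intersection over all $A$ is the class of absolutely continuous measures, which lies in $\mathscr{D}$.
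\end{proof}

The bounds of~\cite{AV} are stated for functions that are uniformly continuous on bounded sets. We conclude by showing that, in this generality, no dense set of measures can be left unchecked, even with $\varepsilon$.

\begin{proposition}\label{prop:holder}
Assume that $\prd\setminus S$ is dense. There is a strict supersolution $\varphi$ on $S$, H\"older continuous on bounded sets with every exponent less than one, such that $\varphi(T,\cdot)=G$ and $\varphi(t,\cdot)<\Val(t,\cdot)$ for all $t<T$.
\end{proposition}
\begin{proof}
Choose $Q_1\subset Q_2\subset\dots$ such that $Q_n$ is a maximal $3^{-n^2}$-separated subset of $\prd\setminus S$. Each $Q_n$ is closed, and $\dist(\cdot,Q_n)\leq3^{-n^2}$. Put $\phi\triangleq\sum_{n\geq1}3^n\dist(\cdot,Q_n)$. Then $0\leq\phi<2$ and, for $\theta\in(0,1)$,
\[
|\phi(\mu)-\phi(\nu)|\leq W_2^\theta(\mu,\nu)\sum_{n\geq1}3^{n-(1-\theta)n^2}.
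\]
For $\mu\in S$, choose $\nu_n\in Q_n$ with $0<w_n\triangleq W_2(\mu,\nu_n)\leq\frac32\dist(\mu,Q_n)$. The terms with indices at least $n$ vanish at $\nu_n$. Therefore
\[
\phi(\nu_n)-\phi(\mu)\leq\tfrac12\,3^nw_n-3^n\dist(\mu,Q_n)\leq-\tfrac16\,3^nw_n.
\]
Testing with optimal plans between $\mu$ and $\nu_n$, we see that $\varphi\triangleq\Val+(T-t)(\phi-2)$ has no proximal $\varepsilon$-subgradients on $(0,T)\times S$ for any $\varepsilon$. It has all the required properties.
\end{proof}

\appendix
\section{Gaussian smoothing and lifting}
The first lemma is a simple case of the moment matching estimates for smoothed Wasserstein distances; compare~\cite{CNW}.

\begin{lemma}\label{lm:gauss}
If $\nu\in\mathcal{M}_r(\mu)$ and $0<r\leq\tau$, then $W_2(\mu*\mathcal{N}_\tau,\nu*\mathcal{N}_\tau)\leq\sqrt2\,r^2/\tau$.
\end{lemma}
\begin{proof}
By conditioning on $X$, joint convexity of $W_2^2$ and translation, it suffices to treat $\mu=\delta_0$. Let $Y$ and $Y'$ be independent with law $\nu$, so that $\E Y=0$ and $|Y|\leq r$. Let $\varrho$ be the density of $\nu*\mathcal{N}_\tau$ with respect to $\mathcal{N}_\tau$. A Gaussian integration and the inequality $e^t\leq1+t+t^2$, $|t|\leq1$, give
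\[
\int\varrho\ln\varrho\,d\mathcal{N}_\tau\leq\int\varrho^2\,d\mathcal{N}_\tau-1=\E\exp(Y\cdot Y'/\tau^2)-1\leq r^4/\tau^4.
\]
Talagrand's inequality~\cite{Talagrand} states that $W_2^2(\varrho\,\mathcal{N}_\tau,\mathcal{N}_\tau)\leq2\tau^2\int\varrho\ln\varrho\,d\mathcal{N}_\tau$. The lemma follows.
\end{proof}

The second lemma is known~\cite{GT,AJ}. We include a proof for the form used above.

\begin{lemma}\label{lm:lift}
Let $X\in\Hh$ have law $\mu$. A function $\phi:\prd\to\mathbb{R}$ is differentiable at $\mu$ if and only if its lift is Fr\'echet differentiable at $X$.
\end{lemma}
\begin{proof}
If $p\in\partial_F^-\phi(\mu)\cap\partial_F^+\phi(\mu)$, then $p(X)$ is the gradient of the lift, as one sees by taking $\pi=\Law(X,Y)$.

Conversely, let $P$ be the gradient of the lift and $p(x)\triangleq\E[P|X=x]$. Given $\pi\in\Pi(\mu,\nu)$, take a triple $(\tilde X,\tilde P,\tilde Y)$ on an auxiliary space such that $(\tilde X,\tilde P)$ has the law of $(X,P)$, $(\tilde X,\tilde Y)$ has law $\pi$, and $\tilde P$, $\tilde Y$ are conditionally independent given $\tilde X$. Partition $\mathbb{R}^{2d}$ into cubes $Q$ of diameter $1/n$. Each event $\{(X,P)\in Q\}$ of positive probability is atomless. So we can define $Y_n\in\Hh$ whose conditional law on this event is that of $\tilde Y$ given $(\tilde X,\tilde P)\in Q$. Then $\Law(Y_n)=\nu$ and, as $n\to\infty$,
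\[
\|Y_n-X\|\to\|\pi\|,\qquad\E[P\cdot(Y_n-X)]\to\int p(x)\cdot(y-x)\,d\pi.
\]
Passing to the limit in the Fr\'echet expansion of the lift, we get $p\in\partial_F^-\phi(\mu)\cap\partial_F^+\phi(\mu)$.
\end{proof}

\end{document}
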